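# Pointwise errors of simultaneous approximation of multivariate functions by interpolating neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard estimates for simultaneous approximation by feed-forward neural networks (FNNs) with one hidden layer assign the same error to every point of the domain. We prove pointwise estimates for smooth activation functions whose high derivatives are integrable, such as the logistic function. A single network with $O(n)$ neurons attains the Jackson order for a function and its derivatives up to order $k$, preserves the modulus of continuity of the $k$th derivatives, and matches all these derivatives at $n/\log^2 n$ arbitrarily placed points. No separation of the points is assumed, and their number is optimal up to the logarithmic factor.

## 1. Introduction

We begin by fixing notation. Let $Q=[0,1]^d$. For $X\in\mathbb R^d$ and a multi-index $\alpha$, the symbols $\|X\|$, $|\alpha|$ and $D^\alpha$ have their usual meanings, and $B(z,r)$ is a closed Euclidean ball. A finite set $Y$ has $|Y|$ elements. It is *$r$-separated* if its distinct points are at distance at least $r$.

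For $f\in C^k(Q)$, $k\ge0$, put
$$\omega(f,\delta)=\sup_{X,X'\in Q,\ \|X-X'\|\le\delta}|f(X)-f(X')|,\qquad \omega(D^kf,\delta)=\max_{|\beta|=k}\omega(D^\beta f,\delta).$$
A *majorant* is a nondecreasing function $\Omega$ with $\Omega(0)=0$ and $0<\Omega(t)/t\le2\Omega(s)/s$ for $0<s\le t$. Examples are $M\delta^\gamma$ with $0<\gamma\le1$, and $\omega(D^kf,\delta)$ itself unless $f$ is a polynomial of degree at most $k$.

An FNN with activation function $\varphi$ and $n$ neurons is a function
$$N(X)=\sum_{i=1}^n c_i\varphi(W_i\cdot X+b_i),\qquad c_i,b_i\in\mathbb R,\quad W_i\in\mathbb R^d.$$
Unless stated otherwise, we assume:

**(A)** $\varphi\in C^\infty(\mathbb R)$ is not a polynomial, and there is a $j$ such that $\varphi^{(v)}\in L^1(\mathbb R)$ for all $v\ge j$.

The logistic, tanh, arctangent, Gaussian, softplus, GELU and SiLU functions satisfy (A). Constants $C$ depend only on $d,k,\varphi$, and on $\gamma$ when it occurs.

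Density of FNNs in spaces of continuous functions is classical [1–3]. On the question of complexity, Mhaskar [4] obtained the order $n^{-k/d}$ for smooth nonpolynomial activation functions. Maiorov and Meir [5] showed that, for the logistic function, at most a logarithmic improvement of this order is possible. For powers of the rectified linear unit, see [6,7].

Simultaneous approximation of derivatives goes back to Hornik, Stinchcombe and White [8]. Xie and Cao [9] treated smooth $\varphi$ having a point at which no derivative vanishes. On interior subcubes, they obtained networks with $n$ neurons satisfying
$$|D^\alpha(f-N)(X)|\le Cn^{-(k-|\alpha|)/d}\,\omega(D^kf,n^{-1/d}),\qquad|\alpha|\le k.\tag{1}$$
Goebbels [10] gave related estimates and sharpness results. Recent papers [11–13] attain optimal Sobolev orders with prescribed or random hidden parameters.

These are estimates in global norms. For univariate polynomials there are also pointwise estimates that vanish at the endpoints [14]. Can the error of a network be made to vanish, in a controlled way, at many prescribed points?

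Interpolation at $m$ points requires only $m$ neurons [3, Section 5], but this gives no control between the points. The results of [15,16] combine interpolation with an error estimate, at a size governed by the least distance between the points. Interpolation with a small Lipschitz constant is studied in [17] for generic data. We know of no earlier bound for one hidden layer that is nearly linear in $m$ and holds for every configuration.

Our main result is the following. *Let $f\in C^k(Q)$ satisfy $\omega(D^kf,\cdot)\le\Omega$, and let $Z\subset Q$ be any nonempty set of at most $n/\log^2n$ points. Put $\rho(X)=\min\{n^{-1/d},\operatorname{dist}(X,Z)\}$. Then an FNN with at most $Cn$ neurons satisfies*
$$|D^\alpha(f-N)(X)|\le C\rho(X)^{k-|\alpha|}\,\Omega(\rho(X)),\qquad X\in Q,\quad|\alpha|\le k,\tag{2}$$
$$\omega(D^kN,\delta)\le C\,\Omega(\delta),\qquad\delta>0.\tag{3}$$

Thus (1) holds on the closed cube, the error decreases to zero near every point of $Z$, and the network keeps the smoothness of $f$. In particular, Whitney's extension from a finite set [18] can be realized by one hidden layer of nearly linear size. Condition (A) is stronger than the hypothesis of [9], but Remark 2 shows that (2) is false under that hypothesis alone.

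The proof draws on several known ideas. Whitney extensions from $m$ points with $O(m)$ pieces occur in the work of Fefferman and Klartag [19]; see [20] for nested nets. Our integral representation is of ridgelet type [21]. The selection of neurons is a form of partial colouring [22,23] and of rounding under linear constraints [24], with a potential of the kind used in [25]. Siegel [6] used repeated partial colouring for networks.

Section 2 represents sums of bump functions by integrals of neurons and reduces such integrals to finite sums. Section 3 proves (2) and (3), gives smaller networks for Hölder classes, and discusses optimality.

## 2. Simultaneous approximation of sums of bump functions by FNNs

A *bump* at $z$ of radius $r$ and height $H$ is a smooth function $g$ supported in $B(z,4r)$ with $|D^\beta g|\le C_\beta Hr^{-|\beta|}$ for all $\beta$. Here $C_\beta$ depends only on $\beta,d,k,\varphi$.

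Let $\psi$ be the $j$th forward difference of $\varphi$ with step $1$. It is a combination of $j+1$ neurons. It is also the convolution of $\varphi^{(j)}$ with a B-spline. Hence $\psi\ne0$, and $\psi$ and all its derivatives are bounded, integrable and of bounded variation.

**Theorem 2.1.** *Let $d\ge2$, let $Y$ be finite, nonempty and $r$-separated, and let $G=\sum_{z\in Y}g_z$, where $g_z$ is a bump at $z$ of radius $r$ and height $H$. There are a positive measure $\mu$ on a space $T$, with $\mu(T)\le C|Y|$, and functions*
$$u_\tau(X)=c_\tau\psi(W_\tau\cdot X+b_\tau),\qquad W_\tau\ne0,\quad\tau\in T,$$
*such that, for $X\in\mathbb R^d$ and $|\beta|\le k+3$,*
$$D^\beta G(X)=\int D^\beta u_\tau(X)\,d\mu,\qquad|D^\beta u_\tau(X)|\le CHr^{-|\beta|},\tag{4}$$
$$\int|D^\beta u_\tau(X)|^2d\mu\le CH^2r^{-2|\beta|}\min\Big\{1,\ |Y|\Big(\frac r{\operatorname{dist}(X,Y)}\Big)^{1/2}\Big\}.\tag{5}$$

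**Proof.** By scaling, take $r=H=1$. Choose a nondegenerate compact interval $I\subset(0,\infty)$ on which $\hat\psi\ne0$. Wiener's lemma gives a real $\kappa\in L^1(\mathbb R)$ with $\hat\kappa\hat\psi=1$ on $I\cup(-I)$. Choose a real, even, smooth $\eta$ supported in this set with $\int_0^\infty\eta(\xi)\,d\xi/\xi=1$. Let $\sigma$ be normalized surface measure on the unit sphere.

For $w>0$ and a unit vector $\theta$, define real univariate functions by
$$\hat h_{z,w,\theta}(\xi)=c_d|\xi|^{d-1}\eta(\xi/w)\,\hat g_z(\xi\theta).$$
For the appropriate $c_d$, Fourier inversion in polar coordinates gives
$$g_z(X)=\iint h_{z,w,\theta}(\theta\cdot X)\,d\sigma\,\frac{dw}w.$$
Substituting $\xi=w\xi'$ and integrating by parts twice, we obtain, for every $v$,
$$|h_{z,w,\theta}(t)|\le C_vw^d(1+w)^{-v}(1+w|t-\theta\cdot z|)^{-2}.$$

Let $T$ be the set of triples $\tau=(w,\theta,b)$, with measure $d\pi=w^{-1}dw\,d\sigma\,db$. Write $\kappa_w(t)=w\kappa(wt)$, and put
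$$U_\tau(X)=\frac{w\,\psi(w(\theta\cdot X-b))}{(1+w)^{k+4}},\qquad c(\tau)=(1+w)^{k+4}\sum_{z\in Y}(h_{z,w,\theta}*\kappa_w)(b).$$
The choice of $\kappa$ gives $G=\int c(\tau)U_\tau\,d\pi$. The bound on $h_{z,w,\theta}$ gives
$$|c(\tau)|\le\sum_{z\in Y}\Gamma_w(b-\theta\cdot z),\qquad\|\Gamma_w\|_1\le Cw^{d-1}(1+w)^{-d},$$
with $\Gamma_w$ independent of $z$ and $\theta$. Since $d\ge2$, it follows that $\int|c|\,d\pi\le C|Y|$. Plancherel's theorem and the bounded overlap of the bumps give
$$\int c^2\,d\pi\le C\int_{\mathbb R^d}(1+\|\Xi\|)^{2k+d+7}|\hat G(\Xi)|^2\,d\Xi\le C|Y|.$$

Now set
$$d\mu=(|c|+c^2)\,d\pi,\qquad u_\tau=\frac{\operatorname{sgn}c(\tau)}{1+|c(\tau)|}\,U_\tau.$$
For $|\beta|\le k+3$ we have
$$|D^\beta U_\tau(X)|\le\min\{w,1\}\,|\psi^{(|\beta|)}(w(\theta\cdot X-b))|.$$
The mass bound and (4) follow. The left side of (5) is at most $\int\min\{1,|c|\}|D^\beta U_\tau(X)|^2d\pi$, and
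$$\int|D^\beta U_\tau(X)|^2\,d\pi\le C\int_0^\infty\min\{w,1\}^2\,\frac{dw}{w^2}\le C.$$

For the second bound in (5), put $\Psi=|\psi^{(|\beta|)}|^2$. Then $\sum_{i\in\mathbb Z}\sup_{[i,i+1]}\Psi<\infty$. For $y\in\mathbb R^d$, the directions $\theta$ for which $\theta\cdot y$ lies in a given unit interval have measure at most $C\|y\|^{-1/2}$. Thus $\int\Psi(\theta\cdot y-t)\,d\sigma\le C\|y\|^{-1/2}$ uniformly in $t$. Substituting $b=\theta\cdot z+b'$, we conclude that
$$\int|c|\,|D^\beta U_\tau(X)|^2d\pi\le C\sum_{z\in Y}\int_0^\infty\frac{\|\Gamma_w\|_1}{(w\|X-z\|)^{1/2}}\frac{dw}w\le\frac{C|Y|}{\operatorname{dist}(X,Y)^{1/2}}.\qquad\square$$

Replacing $\mu$ by a measure with finitely many atoms turns (4) into an FNN. We use Richter's theorem [26]: for a finite positive measure and finitely many integrable functions, some positive measure with finitely many atoms gives these functions the same integrals.

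**Theorem 2.2.** *Let $\mu$ be a finite positive measure on $T$. Let $\mathcal E$ be a finite family of integrable functions, and let $\mathcal A$ be a finite family of measurable functions with $|a|\le1/8$. Given numbers $\lambda_a\ge0$, put*
$$\Lambda=\sum_{a\in\mathcal A}\exp\Big(\int a^2\,d\mu-\lambda_a\Big).$$
*There is a positive measure $\nu$ with at most $\mu(T)+3(|\mathcal E|+1+\Lambda)$ atoms such that*
$$\nu(T)=\mu(T),\qquad\int e\,d\nu=\int e\,d\mu\quad(e\in\mathcal E),\tag{6}$$
*and $\int a\,d(\nu-\mu)\le\lambda_a$ for all $a\in\mathcal A$.*

**Proof.** Apply Richter's theorem to the functions $1,e,a,a^2$, and split large atoms. We may then assume that $\mu=\sum_{i=1}^Jp_i\delta_{\tau_i}$ with $0<p_i\le1$. Write $a_i=a(\tau_i)$.

Consider the vectors $y\in[0,1]^J$ for which $\nu=\sum y_i\delta_{\tau_i}$ satisfies the required equations and inequalities. They form a compact polytope containing $p$. On this polytope, minimize
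$$\Phi(y)=\sum_a\Phi_a(y)+\varepsilon\sum_iy_i(1-y_i),$$
where
$$\Phi_a(y)=\exp\Big(\sum_ia_i(y_i-p_i)+\sum_ia_i^2y_i(1-y_i)-\lambda_a\Big).$$
Here $\varepsilon>0$ is so small that $\Phi(p)<\lfloor\Lambda\rfloor+1$.

Let $y$ be a minimizer. If the inequality for $a$ is tight, then $\Phi_a(y)\ge1$. Hence at most $\Lambda$ of these inequalities are tight. Put $F=\{i:0<y_i<1\}$ and $q=|\mathcal E|+1+\Lambda$. The directions in $\mathbb R^F$ that preserve the equations and the tight inequalities form a subspace of dimension at least $|F|-q$. By minimality, the Hessian of $\Phi$ is positive semidefinite on this subspace.

On $\mathbb R^F$ the Hessian equals $R-\Delta$, where
$$R=\sum_a\Phi_av_av_a^{\mathsf T},\qquad(v_a)_i=a_i+a_i^2(1-2y_i),$$
and $\Delta$ is diagonal with $\Delta_{ii}=2\varepsilon+2\sum_a\Phi_aa_i^2$. Since $|(v_a)_i|\le\frac98|a_i|$, we have $R_{ii}\le\frac23\Delta_{ii}$.

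The positive semidefinite matrix $\Delta^{-1/2}R\Delta^{-1/2}$ therefore has trace at most $\frac23|F|$. It also has at least $|F|-q$ eigenvalues that are at least $1$. Thus $|F|\le3q$. At most $\mu(T)$ further coordinates equal $1$. $\square$

Repeated application handles infinite families of inequalities.

**Theorem 2.3.** *Let $m\ge16$, $\mu(T)\le m$, $|\mathcal E|\le m$ and $1\le V\le m$. Let $\mathcal F$ be a family of measurable functions, totally bounded in the supremum norm, with $|a|\le1$ and $\int a^2d\mu\le V$. Suppose that on any $J\ge m$ points of $T$, the family has a uniform $1/J$-net consisting of at most $J^D$ of its members. Then a positive measure $\nu$ with at most $C_DmV\log m$ atoms satisfies (6) and*
$$\Big|\int a\,d(\nu-\mu)\Big|\le1\qquad(a\in\mathcal F).$$

**Proof.** Put $\mathcal F'=\{\pm a,\pm a^2:a\in\mathcal F\}$ and $\|\nu-\mu\|_*=\sup_{a\in\mathcal F'}\int a\,d(\nu-\mu)$. By total boundedness and Richter's theorem, some finitely supported $\nu$ satisfies (6) and $\|\nu-\mu\|_*\le1/2$.

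Let $J_0=C_1mV\log m$, with $C_1$ large in terms of $D$. Suppose that the current measure $\nu$ has $J\ge J_0$ atoms and $\|\nu-\mu\|_*\le1$. Then $\int a^2d\nu\le2V$ for $a\in\mathcal F'$. Set
$$\varepsilon=4m/J,\qquad t=(\varepsilon V^{-1}\log J)^{1/2}\le1/8.$$
On the support of $\nu$, take a $2/J$-net of $\mathcal F'$ with at most $4J^D$ members. Apply Theorem 2.2 on this support to $\nu/\varepsilon$ and the functions $ta$, where $a$ runs through the net. Use the tolerance $\lambda=(D+2)\log J$, so that $\Lambda\le4$.

Multiplying the resulting measure by $\varepsilon$, we obtain a measure $\nu'$ satisfying (6), with at most $J/4+3(m+5)\le J/2$ atoms. Moreover,
$$\|\nu'-\nu\|_*\le\frac{\varepsilon\lambda}t+\frac{4m}J\le C_D\Big(\frac{mV\log J}J\Big)^{1/2}.$$
Repeat until fewer than $J_0$ atoms remain. Since $J$ at least halves each time, the errors sum to at most $C_D'(mV\log J_0/J_0)^{1/2}\le1/2$. In particular, $\|\nu-\mu\|_*\le1$ throughout. $\square$

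## 3. Pointwise errors of the simultaneous approximation of a function by FNNs

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $B(0,3)$ and supported in $B(0,4)$. For a finite $r$-separated set, ordered arbitrarily, put
$$\chi_z(X)=\chi\Big(\frac{X-z}r\Big)\prod_{z'<z}\Big(1-\chi\Big(\frac{X-z'}r\Big)\Big).\tag{7}$$
These are bumps of radius $r$ and height $1$. Their sum is $1$ on the union of the balls $B(z,3r)$.

Suppose that $\omega(D^kg,\cdot)\le C\Omega$, and let $P_z$ be the Taylor polynomial of $g$ of degree $k$ at $z\in Q$. Taylor's formula gives
$$|D^\alpha(g-P_z)(X)|\le C\|X-z\|^{k-|\alpha|}\Omega(\|X-z\|),\qquad X\in Q,\quad|\alpha|\le k.\tag{8}$$
If $z,z'\in Q$ and $\|z-z'\|\le12r$, expansion of $P_z-P_{z'}$ about $z$ then gives, for every $\beta$,
$$|D^\beta(P_z-P_{z'})|\le Cr^{k-|\beta|}\Omega(r)\quad\text{on }B(z,4r).\tag{9}$$

We start with a uniform estimate, which follows from two known results.

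- For $F\in C^{k+1}(Q)$ and $q\ge k+1$, some polynomial $P$ of degree at most $q$ satisfies
$$\|D^\alpha(F-P)\|_{C(Q)}\le Cq^{|\alpha|-k-1}\max_{|\beta|=k+1}\|D^\beta F\|_{C(Q)},\qquad|\alpha|\le k+1.$$
This is the theorem of Bagby, Bos and Levenberg [27], applied after subtracting a Taylor polynomial and extending with compact support.
- If $\varphi$ is smooth and nonpolynomial, every polynomial of degree at most $q$ is a limit in $C^q(Q)$ of FNNs with $(q+1)^d$ neurons. See [9, Theorem 2.2] and [10, Lemma 2.1 and the following remark].

**Theorem 3.1.** *Let $f\in C^k(Q)$ and $\omega(D^kf,\cdot)\le\Omega$. Let $n\ge1$ and $h=n^{-1/d}$. An FNN $N^0$ with at most $Cn$ neurons satisfies (3) and*
$$\|D^\alpha(f-N^0)\|_{C(Q)}\le Ch^{k-|\alpha|}\Omega(h),\qquad|\alpha|\le k.\tag{10}$$

**Proof.** Take a maximal $h$-separated subset of $Q$, and form $F=\sum\chi_zP_z$ from the Taylor polynomials of $f$. By (8) and (9), estimate (10) holds with $F$ in place of $N^0$. Also, $|D^\beta F|\le C\Omega(h)/h$ on $Q$ for $|\beta|=k+1$.

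The two quoted results, with $q=\lceil1/h\rceil+k$, give an FNN $N^0$ with these same two properties. For $\delta\le h$, the derivative bound gives $\omega(D^kN^0,\delta)\le C\delta\Omega(h)/h\le C\Omega(\delta)$. For $\delta>h$, use (10) with $|\alpha|=k$. $\square$

We can now prove the main theorem.

**Theorem 3.2.** *Let $\varphi$ satisfy (A), and let $f\in C^k(Q)$ satisfy $\omega(D^kf,\cdot)\le\Omega$. Let $n\ge1$, $m\ge16$, and let $Z\subset Q$ be any nonempty set of at most $m$ points. Then an FNN with at most*
$$C(n+m\log^2m)$$
*neurons satisfies (2) and (3). If $\Omega(\delta)=M\delta^\gamma$ with $0<\gamma<1$, then $C(n+m\log m)$ neurons suffice.*

**Proof.** Let $g=f-N^0$, with $N^0$ from Theorem 3.1. For $l\ge0$ put
$$r_l=2^{-l}h,\qquad H_{l,v}=r_l^{k-v}\Omega(r_l).$$
Then $|D^\alpha g|\le CH_{0,|\alpha|}$ for $|\alpha|\le k$, and $\omega(D^kg,\cdot)\le C\Omega$. From now on, $P_z$ denotes the Taylor polynomial of $g$. We construct a correction $S$ that interpolates $g$. For this purpose we may assume $d\ge2$: if $d=1$, add a dummy variable and set it to zero at the end.

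*Step 1: the relevant scales.* Choose nested sets $Z_0\subset Z_1\subset\cdots$, where $Z_l$ is a maximal $r_l$-separated subset of $Z$. Call $z\in Z_l$ *active at level $l$* if $l=0$ or another point of $Z_l$ lies within $12r_l$ of it. Otherwise call it *inactive*. Let $Y_l$ be the set of active points. Every point is active at the first level at which it appears.

If $l\ge4$, two points within $12r_l$ of each other cannot both belong to $Z_{l-4}$. Hence $|Y_l|\le C|Z_l\setminus Z_{l-4}|$, and
$$\sum_l|Y_l|\le Cm.\tag{11}$$
We also have
$$\operatorname{dist}(z,Y_l)\ge5r_p\quad\text{if }l>p\text{ and }z\text{ is inactive at levels }p+1,\dots,l.\tag{12}$$
To see this, put $d_i=\operatorname{dist}(z,Z_i\setminus\{z\})$. Then $d_{p+1}>6r_p$. For $p<i<l$, each point of $Z_{i+1}\setminus\{z\}$ is within $r_i$ of a point of $Z_i$. That point is not $z$, because $z$ is inactive at level $i+1$. Thus $d_{i+1}\ge d_i-r_i$, and summation gives (12).

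*Step 2: decomposition into bumps.* Let $\chi_{l,z}$ be the functions (7) for $Z_l$ and $r_l$. Put
$$g_{-1}=0,\qquad g_l=\sum_{z\in Z_l}\chi_{l,z}P_z,\qquad G_l=\sum_{z\in Z_l}\chi_{l,z}(P_z-g_{l-1}).$$
For $l\ge1$, the ball $B(z,4r_l)$ lies in a ball $B(z',3r_{l-1})$ with $z'\in Z_{l-1}$. Therefore
$$P_z-g_{l-1}=\sum_{z'\in Z_{l-1}}\chi_{l-1,z'}(P_z-P_{z'})\quad\text{on }B(z,4r_l),$$
and only points $z'$ within $12r_l$ of $z$ contribute. So the terms of $G_l$ belonging to inactive points vanish. By (9), the other terms are bumps of radius $r_l$ and height $H_{l,0}$. For $l=0$ the same conclusion follows from (10).

In a neighbourhood of $Z$ we have $G_0+\cdots+G_L=g_L$. For large $L$, we have $g_L=P_z$ near each $z\in Z$.

*Step 3: selection of neurons.* For each $l$ with $Y_l\ne\emptyset$, apply Theorem 2.1 to $G_l$, obtaining $(T_l,\mu_l)$. Let $(T,\mu)$ be their disjoint union, and let $l(\tau)$ be the level of $\tau$. By (11), $\mu(T)\le Cm$. For a finitely supported measure $\nu$, write
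$$N_l=\int_{T_l}u_\tau\,d\nu,\qquad S_L=\sum_{l\le L}N_l,\qquad S=\sum_lN_l,$$
where $N_l=0$ if $Y_l$ is empty. The FNN $S$ uses at most $j+1$ neurons per atom.

Let $\mathcal E$ consist of the following functions of $\tau$:
$$D^\alpha u_\tau(z)\quad(z\in Z,\ |\alpha|\le k),\qquad \mathbf 1_{l(\tau)\le L}\,D^\beta u_\tau(z)\quad(L\ge0,\ z\in Y_L,\ |\beta|\le k+1).$$
There are at most $Cm$ of them. By Step 2 and (9), condition (6) implies
$$D^\alpha S(z)=D^\alpha g(z)\qquad(z\in Z,\ |\alpha|\le k),\tag{13}$$
$$|D^\beta(S_L-P_z)(z)|\le CH_{L,|\beta|}\qquad(z\in Y_L,\ |\beta|\le k+1).\tag{14}$$

Let $I$ run through the nonempty intersections of intervals with $\{l:Y_l\ne\emptyset\}$. There are at most $Cm^2$ such sets. For $X\in Q$ and $|\beta|\le k+2$, put
$$a_{I,\beta,X}(\tau)=\frac{\mathbf 1_{l(\tau)\in I}\,D^\beta u_\tau(X)}{C\max_{l\in I}H_{l,|\beta|}},$$
with $C$ from (4). Let $\mathcal F$ consist of those functions for which $\int a^2d\mu\le V$. We take $V=C\log m$ in general, and $V=C$ in the Hölder case.

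We check the remaining hypotheses of Theorem 2.3, with $Cm$ in place of $m$. By (4), these functions are bounded by $1$ and are Lipschitz in $X$ uniformly in $\tau$. Thus $\mathcal F$ is totally bounded.

For fixed $I,\beta,\tau$, the value $a_{I,\beta,X}(\tau)$ is a multiple of $\psi^{(|\beta|)}(W_\tau\cdot X+b_\tau)$. The multiplier is at most $1/\|\psi^{(|\beta|)}\|_\infty$ in absolute value, because (4) holds on all of $\mathbb R^d$. By bounded variation, $CJ$ parallel hyperplanes divide space into slabs on which this value varies by at most $1/J$. For $J$ values of $\tau$, the resulting $CJ^2$ hyperplanes form at most $CJ^{2d}$ cells. Choose one member of $\mathcal F$, when there is one, for each $I$, $\beta$ and closed cell. This gives a net of at most $J^D$ members, with $D$ depending only on $d,k,\varphi$.

Theorem 2.3 now supplies $\nu$ with at most $CmV\log m$ atoms. By (5), every $a_{I,\beta,X}$ with $|I|=1$ belongs to $\mathcal F$. Since $|D^\beta G_l|\le CH_{l,|\beta|}$, we obtain
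$$\|D^\beta N_l\|_{C(Q)}\le CH_{l,|\beta|},\qquad|\beta|\le k+2.\tag{15}$$

In the general case we get a further estimate. Suppose that, for some level $p$, every $l\in I$ satisfies $l>p$ and $\operatorname{dist}(X,Y_l)\ge r_p/2$. By (5),
$$\int a_{I,\beta,X}^2\,d\mu\le C\sum_{l>p}\min\{1,m2^{-(l-p)/2}\}\le C\log m.$$
Moreover, $G_l$ vanishes near $X$ when $l\in I$ and $l\ge p+4$. Hence
$$\Big|\sum_{l\in I}D^\beta N_l(X)\Big|\le C\max_{l\in I}H_{l,|\beta|}.\tag{16}$$

*Step 4: summation over levels.* We claim that on $Q$, for every $L\ge0$,
$$|D^\beta S_L|\le CH_{L,k+1}\quad(|\beta|=k+1),\qquad|D^\alpha(S-S_L)|\le CH_{L,k}\quad(|\alpha|=k).\tag{17}$$
In the Hölder case this follows from (15) by summing geometric series. In the general case we use
$$H_{L,k}\le H_{l,k},\qquad H_{l,k+1}\le2H_{L,k+1}\qquad(l\le L).$$

First, (14) holds at every $z\in Z_L$ for derivatives of orders $k$ and $k+1$. Indeed, suppose that $z$ is inactive at level $L$, and let $p<L$ be its last active level. By (12), estimate (16) applies at $z$ throughout the run of inactive levels following $p$.

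- For order $k+1$, write $S_L=S_p+\sum_{p<l\le L}N_l$, and use (14) and (16).
- For order $k$, let $q>L$ be the next active level. Write $S_L=S_q-N_q-\sum_{L<l<q}N_l$, and use (14)–(16). If there is no such $q$, write $S_L=S-\sum_{l>L}N_l$, and use (13) and (16).

Next, (15) bounds the derivatives of $S_L$ of order $k+2$ by $C\sum_{l\le L}H_{l,k+2}\le CH_{L,k+2}$. If $\operatorname{dist}(X,Z)\le r_L$, some $z\in Z_L$ lies within $2r_L$ of $X$. Integration along the segment from $z$ to $X$ gives
$$|D^\beta S_L(X)|\le CH_{L,k+1}\quad(|\beta|=k+1),\qquad|D^\alpha(S_L-g)(X)|\le CH_{L,k}\quad(|\alpha|=k).\tag{18}$$
For $L=0$, these bounds hold everywhere on $Q$ by (10) and (15).

Finally, take $X\in Q\setminus Z$. Let $p$ be the largest level with $\operatorname{dist}(X,Z)\le r_p$, or let $p=0$ if there is none. Then (18) holds for $L\le p$, and (16) applies to every interval of levels above $p$. This proves the first bound in (17) for all $L$, and the second for $L\ge p$. For $L<p$, use
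$$S-S_L=(S-S_p)+(S_p-g)-(S_L-g).$$
Continuity extends (17) to $Z$.

*Step 5: conclusion.* We have
$$\|D^\alpha S\|_{C(Q)}\le CH_{0,|\alpha|},\qquad|\alpha|\le k.\tag{19}$$
For $|\alpha|<k$, sum (15). For $|\alpha|=k$, use (15) and (17) at level $0$.

If $r_{L+1}<\delta\le r_L$, then (17) gives
$$\omega(D^kS,\delta)\le C(\delta H_{L,k+1}+H_{L,k})\le C\Omega(\delta).$$
For $\delta>h$, the same bound follows from (19). Hence $N=N^0+S$ satisfies (3) and has the stated size.

By (13), the Taylor polynomials of $f-N$ of degree $k$ vanish at the points of $Z$. Applying (8) to $f-N$ at a nearest point of $Z$ proves (2) when $\operatorname{dist}(X,Z)\le h$. For the remaining points, use (10) and (19). $\square$

If only the pointwise estimate is required, the size can be reduced for Hölder classes to within an iterated logarithm of the minimum.

**Theorem 3.3.** *Let $\varphi$ satisfy (A), let $0<\gamma<1$, and let $\omega(D^kf,\delta)\le M\delta^\gamma$ with $M>0$. For every nonempty $Z\subset Q$ with $|Z|\le m$, $m\ge16$, an FNN with at most $Cm\log\log m$ neurons satisfies*
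$$|D^\alpha(f-N)(X)|\le CM\operatorname{dist}(X,Z)^{k+\gamma-|\alpha|},\qquad X\in Q,\quad|\alpha|\le k.\tag{20}$$
*Conversely, for every $Z$ and every continuously differentiable activation function, at least $|Z|/(d+2)$ neurons are needed to achieve (20) for all such $f$ and $M$.*

**Proof.** Take $M=1$ and $n=1$. Keep the decomposition, the measure $\mu$ and the family $\mathcal E$ from the preceding proof. We choose $\nu$ differently.

Let $Y_l\ne\emptyset$, $|\beta|\le k+1$, $i\ge0$ and $y\in2^{-i}r_l\mathbb Z^d$. For $i\ge1$, let $y^*$ be a nearest point of $2^{1-i}r_l\mathbb Z^d$. Define functions that vanish outside $T_l$ by
$$a(\tau)=\pm\frac{c_02^i}{H_{l,|\beta|}}\big(D^\beta u_\tau(y)-D^\beta u_\tau(y^*)\big),\qquad\tau\in T_l,$$
omitting the second term when $i=0$. By (4) and (5), a small constant $c_0$ ensures $|a|\le1/8$ and $\int a^2d\mu\le1$.

Give $a$ the weight
$$s(a)=i+\lceil\log_2(2+\operatorname{dist}(y,Z)/r_l)\rceil,$$
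and attach it to a pair $(l,z)$, where $z\in Z_l$ is nearest to $y$. Then $\|y-z\|\le2^{s(a)-i}r_l$. So each pair has at most $C4^{ds}$ functions of weight $s$. There are at most $Cm^2$ pairs.

Call a pair *near* if $\operatorname{dist}(z,Y_l)\le m^{8d+12}r_l$. For a near pair, (12) shows that $z$ was active at a level between $l-C\log m$ and $l$. By (11), there are at most $Cm\log m$ near pairs.

We seek $\nu$ satisfying (6) and
$$\int a\,d(\nu-\mu)\le Cs(a)\quad\text{for every }a.\tag{21}$$
For $s(a)>m$ this is automatic, because $\mu(T)\le Cm$.

Let $\mathcal B$ consist of the functions of weight at most $\log_2m$ attached to pairs that are not near. Then $|\mathcal B|\le Cm^{2d+2}$. For these functions, $y$ and the segment $[y,y^*]$ are at distance at least $m^{8d+12}r_l/2$ from $Y_l$. Estimate (5) and the Cauchy–Schwarz inequality give $\int|a|\,d\mu\le Cm^{-2d-2}$. Adding the single function $\sum_{a\in\mathcal B}|a|$ to $\mathcal E$ therefore ensures (21) on $\mathcal B$.

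Put $A=\log\log m\ge1$. Apply Theorem 2.2 to $A\mu$ and the finitely many remaining functions, with $\lambda_a=A+(2d+1)As(a)$. We have
$$\Lambda\le Cm\log m\sum_{s\ge1}e^{-As}+Cm^2\sum_{s>\log_2m}e^{-s}\le Cm.$$
Dividing the resulting measure by $A$ gives $\nu$ with at most $CAm$ atoms, satisfying (6) and (21).

Sum (21), with the factors $2^{-i}$, along the chains $y,y^*,y^{**},\dots$. The grids are dense, so continuity and the bounds on $G_l$ give
$$|D^\beta N_l(X)|\le Cr_l^{k+\gamma-|\beta|}\log\big(2+\operatorname{dist}(X,Z)/r_l\big),\qquad|\beta|\le k+1.$$

Let $z\in Z$ be nearest to $X$, and suppose $\delta=\|X-z\|>0$. Let $R_l$ be $N_l$ minus its Taylor polynomial of degree $k$ at $z$. By (13), $S-P_z=\sum_lR_l$. The last estimate yields
$$|D^\alpha R_l(X)|\le C\delta^{k-|\alpha|}\begin{cases}\delta\,r_l^{\gamma-1},&r_l>\delta,\\ r_l^\gamma\log(2+\delta/r_l),&r_l\le\delta.\end{cases}$$
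These bounds sum to at most $C\delta^{k+\gamma-|\alpha|}$. Together with (8), this proves (20) for $N=N^0+S$. On $Z$ itself, (20) follows from (13).

For the converse, note that (20) forces $N=f$ on $Z$, and that a smooth function can take arbitrary values there. If $q$ neurons always suffice, evaluation on $Z$ is a continuously differentiable map from the parameter space $\mathbb R^{(d+2)q}$ onto $\mathbb R^{|Z|}$. Its image would have measure zero if $(d+2)q<|Z|$. $\square$

**Remark 1.** Let $d\ge2$, and take for $Z$ a grid of about $n/\log^2n$ points on the boundary of $Q$. Theorem 3.2 gives $O(n)$ neurons satisfying (1) on all of $Q$. On the boundary, which is excluded from the cube estimate of [9], the same network satisfies that estimate with $n^{-1/d}$ replaced by $(n/\log^2n)^{-1/(d-1)}$.

**Remark 2.** The function $\varphi(t)=e^t$ satisfies the hypothesis of [9], but no bound depending only on $n$ and $m$ is possible for it. Take $d=1$, $f(x)=|x-\frac12|^{k+1/2}$ and $Z=\{\frac12,\frac12+\varepsilon\}$, with $0<\varepsilon<\frac14$. If $N$ satisfies (2), then $N^{(k)}$ is bounded by $C$ on $[0,1]$, while its derivative is at least $c\varepsilon^{-1/2}$ somewhere between the two points. By Borwein and Erdélyi [28], a real exponential sum $E$ with $q$ terms satisfies
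$$|E'(x)|\le\frac{2q-1}{\min\{x,1-x\}}\|E\|_{C[0,1]}.$$
Thus $N$ needs at least $c'\varepsilon^{-1/2}$ neurons.

**Remark 3.** The lower bound in Theorem 3.3 also applies to Theorem 3.2. We have not determined whether the remaining logarithmic factors are necessary.

## References

[1] G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems 2 (1989).

[2] M. Leshno, V.Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993).

[3] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999).

[4] H.N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996).

[5] V.E. Maiorov, R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, Adv. Comput. Math. 13 (2000).

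[6] J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

[7] T. Mao, J.W. Siegel, J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.

[8] K. Hornik, M. Stinchcombe, H. White, Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks, Neural Networks 3 (1990).

[9] T. Xie, F. Cao, The errors of simultaneous approximation of multivariate functions by neural networks, Comput. Math. Appl. 61 (2011).

[10] S. Goebbels, On sharpness of error bounds for multivariate neural network approximation, arXiv:2004.02203.

[11] J. Li, T. Mao, J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520.

[12] Z. Fu, Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797.

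[13] R. Bi, W. Deng, Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation, arXiv:2610.09338.

[14] I.E. Gopengauz, A theorem of A.F. Timan on the approximation of functions by polynomials on a finite segment, Mat. Zametki 1 (1967).

[15] H.N. Mhaskar, F.J. Narcowich, N. Sivakumar, J.D. Ward, Approximation with interpolatory constraints, Proc. Amer. Math. Soc. 130 (2002).

[16] H.N. Mhaskar, T. Poggio, An analysis of training and generalization errors in shallow and deep networks, Neural Networks 121 (2020).

[17]ering S. Bubeck, Y. Li, D. Nagaraj, A law of robustness for two-layers neural networks, Proc. COLT (2021).

[18] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934).

[19] C. Fefferman, B. Klartag, Fitting a $C^m$-smooth function to data II, Rev. Mat. Iberoam. 25 (2009).

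[20] S. Har-Peled, M. Mendel, Fast construction of nets in low-dimensional metrics and their applications, SIAM J. Comput. 35 (2006).

[21] E.J. Candès, Harmonic analysis of neural networks, Appl. Comput. Harmon. Anal. 6 (1999).

[22] J. Spencer, Six standard deviations suffice, Trans. Amer. Math. Soc. 289 (1985).

[23] S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, arXiv:1203.5747.

[24] N. Bansal, On a generalization of iterated and randomized rounding, Proc. STOC (2019).

[25] N. Bansal, A. Laddha, S. Vempala, A unified approach to discrepancy minimization, Proc. APPROX/RANDOM (2022).

[26] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, Bl. Dtsch. Ges. Versicherungsmath. 3 (1957).

[27] T. Bagby, L. Bos, N. Levenberg, Multivariate simultaneous approximation, Constr. Approx. 18 (2002).

[28] P. Borwein, T. Erdélyi, A sharp Bernstein-type inequality for exponential sums, J. Reine Angew. Math. 476 (1996).
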